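# How Long Equilibrium Prices Stay Positive: Sharp Bounds for Multi-Agent Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dynamic multi-agent systems that trade a resource at an infinite-horizon competitive equilibrium. Salehi, Chen, Ratnam, Petersen, and Shi proved that the price is zero from some finite time $\bar N$ on. We determine how far this statement can be quantified for $n$ identical single-input integrator chains of order $d$, with constant supply, quadratic consumption, and utilities $-q_i\|x\|^2-r_iu^2$. Let $T^*$ be the minimum time in which the supply can bring all agents to the origin. Suppose the weights $q_i$ differ by a factor of at most $\kappa^\dagger$, and the price never exceeds $\Lambda^\dagger\min_i r_i$. For $\Lambda^\dagger$ above a plant-dependent constant, we prove that the worst-case ratio $\bar N/T^*$ is

$$\min\{n,\ \log 2\kappa^\dagger,\ \log\Lambda^\dagger\}^{\,d-1/2}$$

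up to factors that depend only on the plant. The upper bound holds for every initial state. In the matching construction, the price is positive at a number of steps of this order times $T^*$. We also show that the ratio is bounded for stable invertible single-input plants, and can be unbounded for two unstable agents.

## I. Introduction

A competitive equilibrium allocates a shared resource efficiently, but its price can be high and can persist for a long time. Social shaping addresses the first difficulty by restricting the utilities so that the price stays below a threshold [1], [2]. On the second, Salehi et al. [1, Theorem 8] showed that the infinite-horizon price is zero after a finite time. A related result for microgrids with voltage constraints appears in [3, Theorem 2]. Neither result estimates this time.

For quadratic utilities, the equilibrium solves a constrained linear quadratic regulator (CLQR) problem. The constraints of such a problem eventually become inactive [4], [5], and the time at which this happens can be computed for a given instance [6]. The classical a priori estimate divides a bound on the optimal cost by the least cost of a constrained step. This quotient can grow in proportion to the ratio of the weights, and it does not compare the market with the fastest feasible allocation.

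In this paper, we make that comparison for identical single-input integrator chains of order $d$, with state weights $Q_i=q_iI$ as in [1, Algorithm 1]. We obtain the following results, with constants that depend only on the plant.

- The price vanishes within $O(L^{d-1/2})$ times the minimum time (Theorem 1). Here $L$ is the smallest of the number of agents, the logarithm of the spread of the $q_i$, and the logarithm of the peak price relative to the smallest input weight.
- A single construction attains this order in all three parameters at once (Theorems 2 and 3). In particular, the worst-case factors for $n$ single, double, and triple integrators have orders $n^{1/2}$, $n^{3/2}$, and $n^{5/2}$.

The exponent has a simple informal explanation. Since consumption is quadratic, $n$ equal agents can be steered together in a time of order $\sqrt n$. With geometrically decreasing weights, the market serves them roughly one after another. An agent that waits until time $t$ drifts to a distance of order $t^{d-1}$ and then needs about $t^{1-1/d}$ steps to return. The whole queue therefore takes a time of order $n^d$.

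The closest earlier result known to us is due to Gupta, Balakrishnan, and Ramdas [7]. They showed that gradient flow on a quadratic in $n$ variables, with condition number $\kappa$, has worst-case relative path length of order $\min\{n,\log\kappa\}^{1/2}$. Our case $d=1$ is an optimal-control analogue, and we borrow the idea of geometrically spaced weights. For $d\ge2$, agents can overshoot and the price need not decrease monotonically. We control the overshoot through Shadrin's theorem on spline projections [8], and temporary price drops through a sublevel-set estimate.

Section II formulates the problem. Section III studies the response of one agent to a price trajectory. Sections IV and V prove the upper and lower bounds. Section VI gives examples with stable and unstable agents, and Section VII concludes.

*Notation:* The Euclidean norm is $\|\cdot\|$, and logarithms are to base 2. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on the plant $(A,B)$, and $a\asymp b$ if also $b\lesssim a$. For a sequence $g$, let $Zg(t)=g(t+1)$ and $\Delta=Z-1$. The space of real polynomials of degree less than $d$ is $\mathcal P$.

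## II. Problem Formulation

### A. The Dynamic Multi-agent Model

Agent $i\in\{1,\dots,n\}$ has the dynamics

$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad t=0,1,\dots,$$

where $x_i(t)\in\mathbb R^d$, $u_i(t)\in\mathbb R$, and $(A,B)$ is controllable. At time $t$ it receives the utility $-q_i\|x_i(t)\|^2-r_iu_i(t)^2$, where $q_i,r_i>0$. It produces $a_i(t)$ units of the resource, consumes $u_i(t)^2$, and sells $e_i(t)\le a_i(t)-u_i(t)^2$. The total supply $\sum_ia_i(t)=C>0$ is constant.

This is the quadratic model of [1] with $Q_i=q_iI$, $R_i=r_i$, and $H_i=1$. Weights $Q_i=q_iQ$ with a common $Q>0$ reduce to it by a change of coordinates. Dividing the states and inputs by $\sqrt C$ leaves the prices unchanged, so we take $C=1$.

The *minimum time* $T^*$ is the least $T$ for which some inputs with $\sum_iu_i(t)^2\le1$ bring all states to zero at time $T$. We assume that the initial states are not all zero, so that $T^*\ge1$.

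### B. Competitive Equilibrium

**Definition 1** (as in [1]). Prices $\lambda_t$, inputs $u_i(t)$, and trades $e_i(t)$ form a *competitive equilibrium* if the following conditions hold.

(i) For each $i$, the payoff $\sum_{t\ge0}[-q_i\|x_i(t)\|^2-r_iu_i(t)^2+\lambda_te_i(t)]$ is finite and is maximal under the constraints of agent $i$.

(ii) $\sum_ie_i(t)=0$ for all $t$.

The next proposition collects standard facts, most of which appear in [1].

**Proposition 1.** *If $T^*<\infty$, a competitive equilibrium exists. Every equilibrium has the following properties.*

*(a) The prices are nonnegative, and only finitely many are nonzero.*

*(b) $\sum_iu_i(t)^2\le1$, with equality whenever $\lambda_t>0$.*

*(c) The trajectory of agent $i$ is the unique minimizer, from $x_i(0)$, of*

$$\sum_{t\ge0}\big(\|x(t)\|^2+w_tu(t)^2\big)\tag{1}$$

*with $w_t=(r_i+\lambda_t)/q_i$.*

*Proof.* A negative price makes the payoff unbounded, and a positive price makes every trading constraint active. Summing these constraints gives (b). Summing the payoffs shows that the total cost is finite, so the inputs tend to zero. Together with (b), this gives (a). Eliminating the trades gives (c), where uniqueness follows from strict convexity.

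For existence, minimize $\sum_{i,t}(q_i\|x_i(t)\|^2+r_iu_i(t)^2)$ over square-summable trajectories with $\sum_iu_i(t)^2\le1$. This set is nonempty, closed, and convex, so a minimizer exists. It satisfies $\sum_iu_i(t)^2\le1/2$ from some time $M$ on. Hence it remains a local, and therefore global, minimizer when only the first $M$ constraints are kept.

The reduced problem satisfies Slater's condition: apply no input before time $M$, and then steer to zero. Its Lagrange multipliers, extended by zero, satisfy (a)–(c). The trades $e_i=a_i-u_i^2-\frac1n(1-\sum_ju_j^2)$ complete an equilibrium. ∎

### C. The Zero-Price Time Problem

For an equilibrium, define the *zero-price time*, the *preference spread*, and the *relative peak price* by

$$\bar N=\min\{t\ge0:\lambda_s=0\text{ for all }s\ge t\},\qquad \kappa=\frac{\max_iq_i}{\min_iq_i},\qquad \Lambda=\frac{\max_t\lambda_t}{\min_ir_i}.$$

If the price respects a social shaping threshold $\lambda^\dagger$, then $\Lambda\le\lambda^\dagger/\min_ir_i$. We seek the largest possible value of $\bar N/T^*$ under given limits on $n$, $\kappa$, and $\Lambda$. The following assumption is in force until the end of Section V.

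**Assumption 1.** The plant is an integrator chain of order $d$; that is, $(A-I)^d=0$.

### D. A Scalar Form of the Dynamics

Let $\ell$ be the row vector with $\ell A^jB=0$ for $0\le j<d-1$ and $\ell A^{d-1}B=1$. Put $y(t)=\ell x(t)$. Then $y(t+j)=\ell A^jx(t)$ for $j<d$, these $d$ numbers determine $x(t)$, and

$$\Delta^dy=u,\qquad \|x(t)\|\asymp\max_{0\le j<d}|y(t+j)|.\tag{2}$$

Conversely, every scalar sequence $y$ defines a trajectory.

The free response $p_x(t)=\ell A^tx$ is a polynomial, and $x\mapsto p_x$ is an isomorphism onto $\mathcal P$. We have

$$y(t)=p_{x(0)}(t)+\sum_{0\le s<t}\binom{t-s-1}{d-1}u(s).\tag{3}$$

For $\tau\ge1$, let $\|x\|_\tau$ be the maximum of $|p_x|$ on the real interval $[0,\tau]$. Rescaling and equivalence of norms on $\mathcal P$ give

$$\|x\|_{\tau'}\lesssim(\tau'/\tau)^{d-1}\|x\|_\tau,\qquad \tau'\ge\tau.\tag{4}$$

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. For $m\ge1$, put $\chi_{a,m}(t)=\chi_0((t-a)/m)$. If $p\in\mathcal P$ and $d\le j\le2d$, the $j$th derivative of $\chi_{a,m}p$ is supported in $[a,a+m]$. Thus $\Delta^j(\chi_{a,m}p)(t)$ vanishes unless $a-j<t<a+m$, and

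$$|\Delta^j(\chi_{a,m}p)(t)|\lesssim m^{-j}\max_{[a,a+m]}|p|.\tag{5}$$

**Lemma 1.** *(i) For each integer $m\ge1$, a state $x$ can be steered to zero in $m+d$ steps with $|u(t)|\lesssim m^{-d}\|x\|_m$. In particular, $T^*<\infty$.*

*(ii) There are $\mu_i\ge0$ with $\sum_i\mu_i\le1$ such that*

$$\|x_i(0)\|_\tau^2\lesssim\mu_i(T^*)^2\tau^{2d-2}\qquad\text{for all }\tau\ge T^*.$$

*Proof.* (i) Take $y=\chi_{d,m}p_x$ and use (4) and (5). By (4), the input tends uniformly to zero as $m\to\infty$.

(ii) Let $v_i$ be minimum-time inputs, extended by zero, and put $\mu_i=\sum_sv_i(s)^2/T^*$. Applying (3) at all large $t$ gives the polynomial identity

$$p_{x_i(0)}(t)=-\sum_{s<T^*}\binom{t-s-1}{d-1}v_i(s).$$

The claim follows from the Cauchy–Schwarz inequality. ∎

## III. Response of an Agent to a Price Trajectory

In this section, we derive two estimates for the minimizer of (1). Both allow the weights $w_t$ to fluctuate arbitrarily before they settle.

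### A. A Uniform Bound on the State

We use three published results.

- **(S)** The $L^2$-orthogonal projector onto the splines of degree less than $d$ on a compact interval has $L^\infty$ operator norm bounded in terms of $d$ alone, for all knots [8].
- **(B)** The B-splines $b_j$ of degree $d-1$ satisfy $b_j\ge0$ and $\sum_jb_j\le1$. If $l_j$ is the length of the support of $b_j$, then $\|\sum_j\alpha_jb_j\|_{L^2}^2\asymp\sum_jl_j\alpha_j^2$, with constants depending only on $d$ (de Boor; see [9, Ch. 5]).
- **(D)** The entries of the inverse of a band matrix decay exponentially away from the diagonal. The constants depend only on the bandwidth and on bounds for the spectral norms of the matrix and its inverse [10].

The first step of the next proof is a known averaging identity for weighted least squares; see [11], [12].

**Lemma 2.** *Let $w_0,\dots,w_{M-1}>0$ and $z(1),\dots,z(M)\in\mathbb R^d$. Let $(\xi,v)$ be the trajectory with $\xi(0)=0$ that minimizes*

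$$\sum_{t=1}^M\|\xi(t)-z(t)\|^2+\sum_{t=0}^{M-1}w_tv(t)^2.$$

*Then $\max_t\|\xi(t)\|\lesssim\max_t\|z(t)\|$.*

*Proof.* *Step 1: removing the weights.* Write $\xi=Gv$, where $G$ is injective. Put $\Gamma=G^\top G$ and $W=\operatorname{diag}(w_t)$. We have

$$\det(W+\Gamma)=\sum_{K\subseteq\{0,\dots,M-1\}}\det(\Gamma_{KK})\prod_{t\notin K}w_t.$$

Differentiate this identity with respect to the entries of $\Gamma$. This shows that $(W+\Gamma)^{-1}$ is a convex combination of the matrices $(\Gamma_{KK})^{-1}$, padded with zeros.

Therefore $\xi=G(W+\Gamma)^{-1}G^\top z$ is a convex combination of the vectors $P_Kz$. Here $P_K$ is the orthogonal projector onto the state sequences generated by inputs supported in $K$. It suffices to bound $P_K$ for nonempty $K$.

*Step 2: passing to splines.* Identify $\mathbb R^d$ with $\mathcal P$ through $A^jB\mapsto(\zeta+j)^{d-1}$ for $0\le j<d$. This formula then holds for all $j\ge0$, since both sides have vanishing $d$th differences in $j$.

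Identify a sequence $z$ with the function on $[1,M+1)$ whose value at $t+\zeta$, for $0\le\zeta<1$, is the value of the polynomial $z(t)$ at $\zeta$. Then $\|z\|_\infty\asymp\max_t\|z(t)\|$, and the range of $P_K$ becomes

$$\mathcal S=\operatorname{span}\{(\,\cdot-k-1)_+^{d-1}:k\in K\}.$$

Let $P^0$ be the $L^2$ projector onto $\mathcal S$. We claim that $\|P^0f\|_\infty\lesssim\|f\|_\infty$. Extend $f$ by zero to $[a,M+1]$, where $a<0$. Project it onto the full spline space $\mathcal P+\mathcal S$ on this interval, and write the result as $p_a+g_a$ with $p_a\in\mathcal P$ and $g_a\in\mathcal S$. Since $\|p_a\|_{L^2[a,1]}\le\|f\|_{L^2}$, the coefficients of $p_a$ tend to zero as $a\to-\infty$. Hence $g_a=P^0(f-p_a)\to P^0f$, and the claim follows from (S).

*Step 3: changing the inner product.* The Euclidean inner product of sequences becomes an inner product $\langle\cdot,\cdot\rangle_*$ on piecewise polynomials. It is a sum of identical forms over the unit cells. Rescale it so that the constant 1 has norm 1 on each cell; this does not change $P_K$.

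On one cell, the difference between this form and the $L^2$ form vanishes on pairs of constants. Its value at $(f,g)$ is therefore at most a constant times

$$\|f\|_\infty\operatorname{osc}g+\|g\|_\infty\operatorname{osc}f\tag{6}$$

in absolute value, where $\operatorname{osc}$ is the oscillation on the cell.

Choose $z'$, cell by cell, so that $\int z'g=\langle z,g\rangle_*$ for all piecewise polynomials $g$. Put $f=P^0z'$. Then $\|f\|_\infty\lesssim\|z'\|_\infty\lesssim\|z\|_\infty$.

Let $b_j$ be the B-spline basis of $\mathcal S$, with simple knots $k+1$ for $k\in K$ and a $d$-fold knot at $M+1$. All knots are integers, so $l_j\ge1$. On the support of $b_j$, both $f$ and $b_j$ consist of at most $d^2$ monotone pieces. Summing (6) over this support gives

$$|\langle P_Kz-f,b_j\rangle_*|=\Big|\int fb_j-\langle f,b_j\rangle_*\Big|\lesssim\|f\|_\infty.$$

Write $P_Kz-f=\sum_j\alpha_jb_j$. The matrix with entries $\langle b_j,b_k\rangle_*/\sqrt{l_jl_k}$ vanishes for $|j-k|\ge d$, and by (B) its eigenvalues are $\asymp1$. By (D), its inverse has bounded absolute row sums. Consequently,

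$$|\alpha_j|\le\sqrt{l_j}\,|\alpha_j|\lesssim\max_kl_k^{-1/2}\|f\|_\infty\le\|f\|_\infty.$$

Since $\sum_jb_j\le1$, we conclude that $\|P_Kz\|_\infty\lesssim\|z\|_\infty$. ∎

**Lemma 3.** *Suppose $w_t>0$ for all $t$, and $w_t=\bar w$ for $t\ge N$. If $\tau\ge\max\{1,N,\bar w^{1/(2d)}\}$, then the minimizer of (1) satisfies*

$$\sup_t\|x(t)\|\lesssim\|x(0)\|_\tau.$$

*Proof.* Let $(x^0,u^0)$ be the trajectory defined by $y^0=\chi_{\tau+d,\tau}\,p_{x(0)}$. It starts at $x(0)$ and satisfies $\|x^0(t)\|\lesssim\|x(0)\|_\tau$. Its input is supported in $(\tau,2\tau+d)$, where $w_t=\bar w$.

Truncate (1) to states up to time $M$ and inputs before time $M$, where $M>2\tau+2d$. Write a trajectory as $(x^0+\xi,u^0+v)$. Since $v=\Delta^d(\ell\xi)$, summation by parts gives

$$\sum_tw_tu^0(t)v(t)=\sum_{t=1}^Mz^1(t)^\top\xi(t),\qquad z^1(t)=(-1)^d\,\bar w\,\Delta^{2d}y^0(t-d)\,\ell^\top.$$

By (5) and $\bar w\le\tau^{2d}$, we have $\|z^1(t)\|\lesssim\|x(0)\|_\tau$. Up to an additive constant, the truncated objective is that of Lemma 2 with $z=-x^0-z^1$. Its minimizer therefore satisfies the claimed bound, uniformly in $M$.

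The truncated optimal values are at most the optimal value of (1). Hence the truncated minimizers converge pointwise along a subsequence as $M\to\infty$. By Fatou's lemma, the limit is the minimizer of (1). ∎

### B. Decay Under a Price Ceiling

For an exponentially decaying trajectory, define

$$\phi(t)=\sum_{s>t}(A^{s-t-1}B)^\top x(s).\tag{7}$$

The next proof adapts the hole-filling argument of elliptic regularity [13].

**Lemma 4.** *Suppose $w_t>0$ for all $t$, and $w_t\le\sigma^{2d}$ for $t\ge t_0$, where $\sigma\ge1$. Let $(x,u)$ minimize (1), and put $Y=\sup_t\|x(t)\|$. Then $x$ decays exponentially, $w_tu(t)=-\phi(t)$ for all $t$, and*

$$(1+w_t)|u(t)|\lesssim Y\sigma^de^{-\varepsilon(t-t_0)/\sigma},\qquad t\ge t_0,$$

*where $\varepsilon>0$ depends only on the plant.*

*Proof.* Put $m=\lceil\sigma\rceil$ and $F(t)=\sum_{s\ge t}\|x(s)\|^2$. We first show that

$$F(t)\lesssim F(t)-F(t+m+2d),\qquad t\ge t_0.\tag{8}$$

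By the principle of optimality, we may shift $t$ to 0. Let $\mathcal E=\sum_{s<m+2d}y(s)^2$ and $\chi=\chi_{2d,m}$. With $\Sigma g(s)=\sum_{0\le k<s}g(k)$, define

$$\hat y=\sum_{j=0}^d(-1)^j\binom dj\Sigma^j\big[(\Delta^j\chi)y\big].$$

Iterating the product rule $(Z\chi)\Delta y=\Delta(\chi y)-(\Delta\chi)y$ shows that

$$\Delta^d\hat y(s)=\chi(s+d)u(s).$$

For $1\le j\le d$, the sequence $\Delta^j\chi$ is supported in $(d,m+2d)$, and $|\Delta^j\chi|\lesssim m^{-j}$. Thus $\hat y(s)=y(s)$ for $s<d$. The Cauchy–Schwarz inequality also gives

$$|\hat y(s)-\chi(s)y(s)|\lesssim\sqrt{\mathcal E/m},\qquad s\le2m+4d.$$

For $s\ge m+2d$, we have $\chi(s)=0$, and $\hat y$ agrees with a polynomial in $\mathcal P$. By Lagrange interpolation at $d$ well-spaced integers, the absolute value of this polynomial is $\lesssim\sqrt{\mathcal E/m}$ on the real interval $[m+2d,2m+4d]$.

Now consider the trajectory $(\tilde x,\tilde u)$ defined by $\tilde y=\chi_{m+3d,m}\,\hat y$. It starts at $x(0)$, and $\sum_s\|\tilde x(s)\|^2\lesssim\mathcal E$. For $s\le m+2d$, we have $|\tilde u(s)|\le|u(s)|$. By (5), at most $m$ later inputs are nonzero, and each has absolute value $\lesssim m^{-d}\sqrt{\mathcal E/m}$.

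Since $w_s\le m^{2d}$, the cost of this trajectory is at most $\sum_sw_su(s)^2+c\mathcal E$. Optimality of $(x,u)$ gives $F(0)\le c\mathcal E$, which proves (8).

Inequality (8) gives both $F(t_0)\lesssim\sigma Y^2$ and a fixed contraction of $F$ every $m+2d$ steps. Hence

$$F(t)\lesssim\sigma Y^2e^{-2\varepsilon(t-t_0)/\sigma},\qquad t\ge t_0.\tag{9}$$

As $|u(t)|\lesssim\sqrt{F(t)}$, this bounds $|u(t)|$ as required.

Next, vary the trajectory in the direction of a unit input at time $t$, with its scalar response multiplied by $\chi_{a,1}$. The response grows polynomially, whereas $x$ and $u$ decay exponentially. Letting $a\to\infty$ in the first-order condition gives $w_tu(t)=-\phi(t)$.

Finally, split (7) into blocks of length $m$. The Cauchy–Schwarz inequality and (9) give

$$|\phi(t)|\lesssim\sum_{k\ge0}\big((k+1)m\big)^{d-1}\sqrt{mF(t+km)}\lesssim Y\sigma^de^{-\varepsilon(t-t_0)/\sigma}$$

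for $t\ge t_0$. ∎

## IV. An Upper Bound on the Zero-Price Time

**Theorem 1.** *Consider the model of Section II under Assumption 1. For all initial states and all weights $q_i,r_i>0$, every competitive equilibrium satisfies*

$$\bar N\lesssim L^{d-1/2}\,T^*,\qquad L=\min\{n,\ \log2\kappa,\ \log(2+\Lambda)\}.$$

*Proof.* Write $N=\bar N$.

*Step 1: demand at the peaks of the price.* Let $\bar\lambda_t=\max_{s\ge t}\lambda_s$. For $t<N$, choose a time $t^+\ge t$ at which this maximum is attained. Since $\lambda_{t^+}>0$,

$$\sum_iu_i(t^+)^2=1.\tag{10}$$

For $k\in\mathbb Z$, let $t_k$ be the first time at which $\bar\lambda_t\le2^k$, and put

$$\sigma_{ik}=(2^{k+1}/q_i)^{1/(2d)}.$$

Let $k_i(t)$ be the least integer $k$ with $2^k\ge\max\{\bar\lambda_t,q_i,r_i\}$.

For $k=k_i(t)$, we have $t_k\le t$ and $\sigma_{ik}\ge1$. The weights of agent $i$ in (1) are at most $\sigma_{ik}^{2d}$ from time $t_k$ on, and $1+w_{t^+}\ge\sigma_{ik}^{2d}/4$. With $Y_i=\sup_t\|x_i(t)\|$, Lemma 4 gives

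$$u_i(t^+)^2\lesssim Y_i^2\,\sigma_{ik}^{-2d}\,e^{-2\varepsilon(t-t_k)/\sigma_{ik}},\qquad k=k_i(t).\tag{11}$$

*Step 2: discarding transients.* Let $h>0$. Call $t<N$ *transient* if, for some agent $i$ and $k=k_i(t)$,

$$\sigma_{ik}\le h\quad\text{and}\quad t-t_k<\sqrt{h\sigma_{ik}}.$$

We claim that the number of transient times is $\lesssim Lh$. There are none if $h<1$, so let $h\ge1$.

First, group the agents by $g=\lfloor\log q_i\rfloor$. There are at most $\min\{n,2+\log\kappa\}$ groups. Within a group, $\sigma_k/2\le\sigma_{ik}\le\sigma_k$, where $\sigma_k=2^{(k+1-g)/(2d)}$. The number of transient times caused by this group is therefore at most

$$\sum_{k:\,1\le\sigma_k\le2h}2\sqrt{h\sigma_k}\lesssim h.$$

Second, every transient time lies in $[t_k,t_k+h)$ for some $k$ with $2^k\ge\min_ir_i$. Since $t_k=0$ whenever $2^k\ge\bar\lambda_0$, the number of distinct such intervals is $\lesssim\log(2+\Lambda)$.

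The two counts prove the claim. We can therefore choose $h\asymp N/L$ so that the set $\mathcal G$ of non-transient times $t<N$ has at least $N/2$ elements.

*Step 3: summing the demand.* We may assume $N\ge T^*$. Put $\tau_i=\max\{N,(r_i/q_i)^{1/(2d)}\}$. Lemmas 1 and 3 give

$$Y_i^2\lesssim\mu_i(T^*)^2\tau_i^{2d-2}.$$

If $\tau_i>N$, then $\sigma_{ik}\ge\tau_i$ in (11), and so

$$\sum_{t\in\mathcal G}u_i(t^+)^2\lesssim N\mu_i(T^*)^2\tau_i^{-2}\le\mu_i(T^*)^2/N.$$

If $\tau_i=N$, sum (11) first over the times $t\in\mathcal G$ with a given value of $k_i(t)$. This gives

$$\sum_{t\in\mathcal G}u_i(t^+)^2\lesssim Y_i^2\Big(\sum_{k:\,\sigma_{ik}>h}\sigma_{ik}^{1-2d}+\sum_{k:\,\sigma_{ik}\le h}\sigma_{ik}^{1-2d}e^{-2\varepsilon\sqrt{h/\sigma_{ik}}}\Big)\lesssim Y_i^2h^{1-2d},$$

because $\sigma_{ik}$ is a geometric sequence in $k$.

In both cases, the sum is $\lesssim\mu_iL^{2d-1}(T^*)^2/N$. Summing over the agents and using (10), we obtain

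$$N/2\le|\mathcal G|\lesssim L^{2d-1}(T^*)^2/N,$$

which is the assertion. ∎

## V. A Matching Lower Bound

In this section, we construct a market whose agents have the same initial state and the same input weight, and differ only in $q_i$.

### A. Geometrically Spaced Preferences

**Theorem 2.** *Let Assumption 1 hold. Let $n\ge1$ and $S\ge\max\{n,4d\}$ be integers, and put*

$$q_i=2^{-i},\qquad r_i=r=2^{-n-2d}S^{2d},\qquad i=1,\dots,n.$$

*There is a common initial state for which every competitive equilibrium has the following properties.*

*(i) $T^*\asymp S\sqrt n$.*

*(ii) The price is positive in at least half of the first $Sn^d$ steps. In particular, $\bar N\gtrsim n^{d-1/2}T^*$.*

*(iii) $\kappa=2^{n-1}$ and $\Lambda\lesssim4^n$.*

The proof needs two lemmas on the sequence $\phi$ in (7).

**Lemma 5.** *There is a polynomial $\psi$ of degree less than $2d$, depending only on the plant, such that $\psi(1)>0$ and*

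$$(-\Delta)^d\phi=\psi(Z)y$$

*for every exponentially decaying trajectory.*

*Proof.* Put $B_j=(A-I)^jB$, and define $\phi^{(j)}$ by (7) with $B_j$ in place of $B$. Then $\phi^{(d)}=0$ and $-\Delta\phi^{(j)}=Z(B_j^\top x+\phi^{(j+1)})$. Hence

$$(-\Delta)^d\phi=\sum_{j=0}^{d-1}(-\Delta)^{d-1-j}Z^{j+1}B_j^\top x.$$

The state $x(t)$ is a fixed linear function of $y(t),\dots,y(t+d-1)$. The right-hand side thus has the form $\psi(Z)y$ for every trajectory, decaying or not. Evaluating it on the constant trajectory $x\equiv B_{d-1}$, for which $y\equiv1$, gives $\psi(1)=\|B_{d-1}\|^2>0$. ∎

The second lemma is a discrete form of the standard interpolation argument for sublevel sets; see [14].

**Lemma 6.** *There is a constant $c_1$, depending only on the plant, with the following property. Consider an exponentially decaying trajectory with $|u(t)|\le1$, and an interval $I$ of $D$ consecutive time steps. If $|\phi|\le a$ at $\nu\ge2d$ points of $I$, then*

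$$\max_I|\phi|\le c_1\big[(D/\nu)^{2d-1}a+D^{2d}\big].$$

*Proof.* Among the $\nu$ points, choose $2d$ whose mutual distances are at least $\nu/(4d)$. On $I$, the Lagrange interpolant of $\phi$ at these points has absolute value $\lesssim(D/\nu)^{2d-1}a$.

At any other point of $I$, the interpolation error is at most $D^{2d}$ times the absolute value of a divided difference of order $2d$ at integer nodes. Such a divided difference is a convex combination of values of $\Delta^{2d}\phi/(2d)!$. Indeed, if an integer between the extreme nodes is missing, the divided difference is a convex combination of the two obtained by replacing an extreme node with that integer. Induction on the span of the nodes gives the assertion.

Finally, $|\Delta^{2d}\phi|=|\psi(Z)u|\lesssim1$ by Lemma 5. ∎

*Proof of Theorem 2.* Since $\psi(1)>0$ and $\Delta$ is nilpotent on $\mathcal P$, the operator $\psi(Z)$ is invertible on $\mathcal P$. Let $p_0\in\mathcal P$ satisfy $\psi(Z)p_0(t)=t^{d-1}$; its degree is exactly $d-1$. Give every agent the initial state whose free response is

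$$p(t)=XS\,p_0(t+S).$$

The constant $X\ge1$ will depend only on the plant. Until it is fixed in Step 2, all implied constants are independent of $X$.

*Step 1: active agents keep the price high.* Let $\phi_i$ be the sequence (7) of agent $i$. By Proposition 1 and Lemma 4,

$$(r+\lambda_t)\,|u_i(t)|=2^{-i}|\phi_i(t)|,\qquad |u_i(t)|\le1.\tag{12}$$

Divide time into the blocks

$$I_j=\{S(j-1)^d,\dots,Sj^d-1\},\qquad j=1,\dots,n.$$

Their lengths $m_j$ are nondecreasing and satisfy $Sj^{d-1}\le m_j\le dSj^{d-1}$.

Call agent $j$ *active* if $\max_{I_j}|\phi_j|\ge2c_1m_j^{2d}$. For an active agent and any $\eta>0$, Lemma 6 gives

$$\big|\{t\in I_j:|\phi_j(t)|\le\eta m_j^{2d}\}\big|\le\max\{2d,\ \eta^{1/(2d-1)}m_j\}.\tag{13}$$

*Step 2: every agent is active.* Suppose not, and let $i$ be the first agent that is not active. Then

$$|\phi_i|<2c_1m_i^{2d}\quad\text{on }I_i.\tag{14}$$

We show that this agent receives too little input before its block.

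Let $1\le k<i$ and $j=i-k$. Apply Lemma 6 to $I_j\cup\dots\cup I_i$, whose length is at most $(k+1)m_i$, using the points of $I_i$. Since $m_i\le d(k+1)^{d-1}m_j$, we obtain

$$|\phi_i|\lesssim\big((k+1)m_i\big)^{2d}\lesssim(k+1)^{2d^2}m_j^{2d}\quad\text{on }I_j.$$

By (12), we have $r+\lambda_t\ge2^{-j}|\phi_j(t)|$. Wherever $\phi_j(t)\ne0$, it follows that

$$|u_i(t)|\le2^{-k}\frac{|\phi_i(t)|}{|\phi_j(t)|}.$$

Agent $j$ is active, so (13) applies with $\eta=2^{-k/2}$. Use $|u_i|\le1$ on the set in (13), and the last inequality elsewhere. This gives

$$\sum_{t\in I_j}|u_i(t)|\lesssim1+2^{-k/(4d-2)}m_j+(k+1)^{2d^2}2^{-k/2}m_j\lesssim1+2^{-k/(4d)}m_i.$$

Insert these bounds into (3), and use $|u_i|\le1$ from the start of $I_i$ on. For $t\le Si^d+2d$, we get

$$|y_i(t)-p(t)|\lesssim m_i^d+\sum_{k=1}^{i-1}\big((k+2)m_i\big)^{d-1}\big(1+2^{-k/(4d)}m_i\big)\lesssim m_i^d+i^dm_i^{d-1}\lesssim m_i^d.$$

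The last step uses $m_i\ge Si^{d-1}\ge i^d$.

On $I_i$, we have $\psi(Z)p(t)=XS(t+S)^{d-1}\gtrsim Xm_i^d$. By Lemma 5, there is therefore a constant $c$, depending only on the plant, such that

$$(-\Delta)^d\phi_i\ge(X/c-c)\,m_i^d\quad\text{on }I_i.\tag{15}$$

Put $h=\lfloor(m_i-1)/d\rfloor\ge m_i/(2d)$, and evaluate $(1-Z^h)^d\phi_i$ at the first point of $I_i$. This number is a sum of $h^d$ values of $(-\Delta)^d\phi_i$ on $I_i$. By (14), it is at most $2^{d+1}c_1m_i^{2d}$. Together with (15), this implies

$$X/c-c\le2^{d+1}(2d)^dc_1.$$

Fix $X$ so large that this inequality fails. Then every agent is active.

*Step 3: proof of (i) and (ii).* For $m\ge S$, we have $\|x_i(0)\|_m\lesssim Sm^{d-1}$. By Lemma 1(i), all agents can be steered to zero in $m+d$ steps with $|u_i|\lesssim S/m$. These inputs are feasible for some $m\asymp S\sqrt n$, so $T^*\lesssim S\sqrt n$. Conversely, sum Lemma 1(ii) over the agents, divide by $\tau^{2d-2}$, and let $\tau\to\infty$. This gives $nS^2\lesssim(T^*)^2$ and proves (i).

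If $t\in I_j$ and $\lambda_t=0$, then (12) gives

$$|\phi_j(t)|\le2^jr\le2^{-2d}m_j^{2d}.$$

By (13) and $m_j\ge4d$, this happens at no more than $m_j/2$ points of $I_j$. Summing over the blocks proves (ii).

*Step 4: proof of (iii).* Theorem 1 and (i) give $\bar N\lesssim Sn^d$. Also, $(r/q_i)^{1/(2d)}\le S$. Lemma 3 therefore gives $Y_i\lesssim S(Sn^d)^{d-1}$.

At $t=0$, relations (10) and (11) give $1\lesssim\sum_iY_i^2q_i/\bar\lambda_0$. Hence

$$\max_t\lambda_t\lesssim S^{2d}n^{2d(d-1)}\lesssim4^nr.$$

The value of $\kappa$ is immediate. ∎

### B. Consequences for Social Shaping

For a fixed plant, let $\mathcal D(n,\kappa^\dagger,\Lambda^\dagger)$ be the supremum of $\bar N/T^*$ over all equilibria of the model of Section II with $n$ agents, $\kappa\le\kappa^\dagger$, and $\Lambda\le\Lambda^\dagger$.

**Theorem 3.** *Let Assumption 1 hold. There is a constant $\Lambda_0$, depending only on the plant, such that*

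$$\mathcal D(n,\kappa^\dagger,\Lambda^\dagger)\asymp\min\{n,\ \log2\kappa^\dagger,\ \log\Lambda^\dagger\}^{\,d-1/2}$$

*for all $n\ge1$, $\kappa^\dagger\in[1,\infty]$, and $\Lambda^\dagger\in[\Lambda_0,\infty]$.*

*Proof.* Write Theorem 2(iii) as $\Lambda\le c_24^n$ with $c_2\ge1$, and put $\Lambda_0=16c_2^2$. The upper bound follows from Theorem 1.

For the lower bound, use Theorem 2 with

$$n'=\min\Big\{n,\ \lfloor\log2\kappa^\dagger\rfloor,\ \big\lfloor\tfrac12\log(\Lambda^\dagger/c_2)\big\rfloor\Big\}$$

agents. The third entry is at least $\frac14\log\Lambda^\dagger\ge1$, so $n'$ has the order of the minimum in the statement. The resulting market respects both limits. Add $n-n'$ agents at the origin, with the weights of the first agent. They apply no input and change neither the prices nor $T^*$. ∎

The shaping rules of [1, Theorems 2 and 3] have the form $Q_i\le\delta_{\max}I$ and leave $R_i>0$ free. No rule of this form can improve the factor $n^{d-1/2}$. Indeed, multiplying all $q_i$ and $r_i$ in Theorem 2 by a small constant scales the prices by that constant, and leaves $\bar N$ and $T^*$ unchanged.

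Theorem 1 gives two ways to remove the dependence on $n$.

- A two-sided rule $\delta_{\min}\le q_i\le\delta_{\max}$ bounds the ratio by a constant times $\log^{d-1/2}(2\delta_{\max}/\delta_{\min})$.
- If the price stays below $\lambda^\dagger$ at all times and $r_i\ge r_{\min}$, the ratio is bounded by a constant times $\log^{d-1/2}(2+\lambda^\dagger/r_{\min})$.

In the range of Theorem 3, imposing both restrictions improves on the better one by at most a constant factor.

## VI. Illustrative Examples

In this section, we drop Assumption 1 and show that stable and unstable plants behave differently from integrator chains.

### A. Stable Agents

Suppose $A$ is invertible and has spectral radius less than 1. Then $\bar N\lesssim T^*$ for every $n$ and all weights.

To see this, let $F$ be as in the proof of Lemma 4. Comparison with zero input gives

$$F(t)\lesssim\|x(t)\|^2=F(t)-F(t+1).$$

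Hence $|u_i(t)|\lesssim\theta^t\|x_i(0)\|$ for some $\theta<1$ that depends only on the plant. With $\rho^2=\sum_i\|x_i(0)\|^2$, Proposition 1(b) gives $\bar N\lesssim\log(2+\rho)$.

On the other hand, minimum-time inputs $v_i$ satisfy $x_i(0)=-\sum_{t<T^*}A^{-t-1}Bv_i(t)$. Thus $\rho\le c^{T^*}$ for a plant-dependent constant $c$, and $\log(2+\rho)\lesssim T^*$.

### B. Two Unstable Agents

Let $A=2$, $B=1$, $n=2$, and $x_1(0)=x_2(0)=1/2$. Write $\mathbf x=(x_1,x_2)$ and $\mathbf u=(u_1,u_2)$. Since $2\|\mathbf x(0)\|>1$ and $4\|\mathbf x(0)\|\le3$, we have $T^*=2$. Take $q_1=1$ and $q_2=r_1=r_2=\delta$, so that $\kappa=1/\delta$. We show that

$$\bar N\ge\tfrac15\log\kappa-1$$

for all sufficiently small $\delta$. No bound in terms of $n$ and $T^*$ is therefore possible for this plant.

The feasible input $\mathbf u(0)=(\delta-1,-\sqrt\delta)$ leads to $\mathbf x(1)=(\delta,1-\sqrt\delta)$, whose norm is at most $1-\sqrt\delta/2$. From there, the feedback $\mathbf u=-\min\{2,1/\|\mathbf x\|\}\,\mathbf x$ doubles $1-\|\mathbf x\|$ at each step before the last, and reaches zero in $O(\log\kappa)$ steps. Apart from the cost of the initial state, this policy costs $O(\delta\log\kappa)$.

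An equilibrium minimizes the total cost [1, Theorem 6], so it has $x_1(1)^2=O(\delta\log\kappa)$. Since $x_1(1)=1+u_1(0)$, we have

$$u_2(0)^2\le1-u_1(0)^2\le2x_1(1).$$

Hence $x_2(1)\ge1-\delta^{1/5}$ for small $\delta$. As $|u_2|\le1$, it follows that

$$1-x_2(t)\le2^{t-1}\delta^{1/5},\qquad t\ge1.$$

From time $\bar N$ on, agent 2 uses its unconstrained optimal feedback $u_2=-\frac{1+\sqrt5}{2}x_2$. Feasibility then requires $x_2(t)\le3/4$. Taking $t=\max\{\bar N,1\}$ gives $2^{t-1}\delta^{1/5}\ge1/4$, which proves the claim.

## VII. Conclusion

We quantified the finite-time vanishing of equilibrium prices established in [1], for identical single-input integrator chains with constant supply and state weights $q_iI$. Relative to the minimum time, the worst-case duration is the power $d-1/2$ of the smallest of three quantities: the number of agents, the logarithm of the preference spread, and the logarithm of the relative price threshold, when that threshold exceeds a plant-dependent constant. The bounds match up to factors that depend only on the plant. We have not determined these factors, and the cases of multi-input agents, oscillatory modes, and arbitrary matrices $Q_i$ remain open.
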